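\documentclass{siamart}
\usepackage{amsmath, amssymb}

\newcommand{\spec}{\mathrm{spec}}
\newcommand{\mathC}{\mathbb{C}}
\newcommand{\mathR}{\mathbb{R}}

\title{Asynchronous Richardson iterations:\\A short proof of a convergence criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the asynchronous second order Richardson method for $(I-T)x=c$,
where $T$ is non-negative with spectral radius $\rho<1$. Chow, Frommer and
Szyld showed that the entrywise absolute value of its iteration matrix has
spectral radius less than one if the parameters satisfy $\alpha>0$ and
$|1+\beta|(|1-\alpha|+\alpha\rho)+|\beta|<1$. We derive this theorem in a few
lines from one inequality for an eigenvector. The proof needs no
Perron--Frobenius theory, no perturbation argument and no weighted norm. Its
only analytic ingredient is that the powers of a matrix with spectral radius
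less than one tend to zero. Under the same assumptions, the inequality also
gives the convergence of the asynchronous iterates directly.
\end{abstract}

\section{Introduction}

In an asynchronous iteration, each processor updates its share of the unknowns
from whatever values have reached it, without waiting for the others. For a
fixed point problem $z=Hz+d$ in $\mathC^N$, the standard model
\cite{BT,CM,FS} is
\begin{equation} \label{model:eq}
z_i^k=
\begin{cases}
(H\tilde z^k+d)_i & \mbox{if } i\in J_k,\\
z_i^{k-1} & \mbox{otherwise,}
\end{cases}
\qquad \tilde z_j^k=z_j^{\tau_j(k)}, \qquad k=1,2,\ldots.
\end{equation}
The set $J_k$ lists the components written at step $k$, and
$\tau_j(k)\in\{0,\ldots,k-1\}$ dates the value read for component $j$. One
requires that
\begin{equation} \label{admissible:eq}
\mbox{every index lies in infinitely many $J_k$, and $\tau_j(k)\to\infty$ for every $j$.}
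\end{equation}
A classical result going back to Chazan and Miranker \cite{CM} says that all
such iterations converge if $\rho(|H|)<1$, where $\rho(\cdot)$ is the spectral
radius and absolute values are taken entrywise.

Chow, Frommer and Szyld \cite{CFS} verified this condition, in explicit
parameter ranges, for Richardson methods built on a non-negative convergent
matrix $T$. Their main result \cite[Theorem~6]{CFS} concerns the second order
method and is Theorem~\ref{main:thm} below. Their proof perturbs $T$ to a
positive matrix, takes a Perron vector, and controls the perturbation by the
continuity of the spectral radius. Two differently scaled copies of this
vector then define a weighted maximum norm in which the iteration contracts.

In this paper, we show that no norm has to be constructed. The condition on
the parameters provides a non-negative $n\times n$ matrix $S$ with
$\rho(S)<1$. If $|H|$ had an eigenvalue of modulus at least one, the upper
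half $s$ of an eigenvector would satisfy $|s|\le S|s|$, and this forces the
eigenvector to vanish.

The devices we use are classical. Taking absolute values in an eigenvalue
equation is the idea of Wielandt's comparison argument \cite{Wielandt}, and
the conclusion drawn from $|s|\le S|s|$ is a form of the Collatz--Wielandt
lower bound; see \cite[Chapter~8]{HJ}. The reduction of a non-negative
multi-term recurrence to the sum of its coefficient matrices is known for
positive systems with delays \cite{Buslowicz} and for double splittings
\cite{SongSong}. Our contribution is only the observation that one comparison,
made directly on half of the eigenvector, proves the whole theorem, with no
need to invoke any of these results.

In related work, asynchronous momentum methods for optimization problems with
diagonally dominant Hessians have been analyzed through a maximum norm
contraction over two steps \cite{PZH}.

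\section{The setting}

We write the (preconditioned) linear system as
\[
Ax=c, \qquad A=I-T, \quad T\in\mathR^{n\times n}, \quad c\in\mathC^n,
\]
and assume that
\begin{equation} \label{setting:eq}
T\ge 0 \quad\mbox{and}\quad \rho:=\rho(T)<1 .
\end{equation}
Inequalities between vectors or matrices are entrywise. In \cite{CFS} it is
also assumed that $\spec(A)\subset\mathR^+$, but neither the proof given there
nor ours uses this.

Besides the triangle inequality, the proof of the main theorem relies on one
fact, valid for every square matrix $S$:
\begin{equation} \label{powers:eq}
\rho(S)<1 \quad\Longrightarrow\quad S^k\to 0 \mbox{ as } k\to\infty .
\end{equation}
It can be read off from the Jordan form; see \cite[Theorem~5.6.12]{HJ}.

\section{First order Richardson}

For a parameter $\alpha>0$, the first order method is
$x^{k+1}=T_\alpha x^k+\alpha c$ with $T_\alpha=I-\alpha A=(1-\alpha)I+\alpha T$.
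Since $T\ge0$, we have
\begin{equation} \label{first:eq}
|T_\alpha|\le |1-\alpha|I+\alpha T .
\end{equation}
The first order result \cite[Theorem~3]{CFS} is that $\rho(|T_\alpha|)<1$ for
$0<\alpha<\frac{2}{1+\rho}$. These are exactly the positive $\alpha$ with
$|1-\alpha|+\alpha\rho<1$, so this result is contained in the case $\beta=0$
of Theorem~\ref{main:thm} and needs no separate proof.

\section{Second order Richardson}

With a further parameter $\beta\in\mathR$, the second order method
\cite{Frankel} is
\[
x^{k+1}=(1+\beta)(T_\alpha x^k+\alpha c)-\beta x^{k-1}.
\]
Stacking two consecutive iterates turns it into the fixed point iteration for
\begin{equation} \label{doubled:eq}
z=T_{\alpha,\beta}z+d, \qquad
T_{\alpha,\beta}=\begin{bmatrix}(1+\beta)T_\alpha & -\beta I\\ I&0\end{bmatrix},
\quad d=\begin{bmatrix}(1+\beta)\alpha c\\0\end{bmatrix}.
\end{equation}

\begin{theorem}[Chow, Frommer and Szyld] \label{main:thm}
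Let $T$ satisfy \eqref{setting:eq}. If
\begin{equation} \label{condition:eq}
\alpha>0 \quad\mbox{and}\quad |1+\beta|\,(|1-\alpha|+\alpha\rho)+|\beta|<1,
\end{equation}
then $\rho(|T_{\alpha,\beta}|)<1$.
\end{theorem}

For $\alpha=1$, for example, condition \eqref{condition:eq} reads
$-1<\beta<\frac{1-\rho}{1+\rho}$. The proof starts by putting the matrix $T$
in the place of the number $\rho$ in \eqref{condition:eq}.

\begin{proof}
Let
\begin{equation} \label{S:eq}
S=|1+\beta|\,(|1-\alpha|I+\alpha T)+|\beta|I\ \ge\ 0 .
\end{equation}
Its eigenvalues are $|1+\beta|(|1-\alpha|+\alpha\mu)+|\beta|$ with
$\mu\in\spec(T)$, so $\rho(S)<1$ by \eqref{condition:eq}.

Suppose that
$|T_{\alpha,\beta}|\left[\begin{smallmatrix}s\\t\end{smallmatrix}\right]
=\lambda\left[\begin{smallmatrix}s\\t\end{smallmatrix}\right]$
with $s,t\in\mathC^n$ and $|\lambda|\ge1$. The second block row is
$s=\lambda t$, so $|t|\le|s|$. The first block row and \eqref{first:eq} then
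give
\[
|s|\ \le\ |\lambda s|\ \le\ |1+\beta|\,|T_\alpha|\,|s|+|\beta|\,|t|\ \le\ S|s| .
\]
As $S\ge0$, we can iterate this to get $|s|\le S^k|s|$ for all $k$. By
\eqref{powers:eq}, $s=0$, and hence $t=0$. Thus $\lambda$ is not an
eigenvalue.
\end{proof}

\section{Discussion}

The proof in \cite{CFS} involves three auxiliary parameters: the size of the
perturbation of $T$, a margin added to $\rho$, and the ratio between the two
halves of the weight vector. The first two arise because weights must be
strictly positive, while a reducible $T$ need not have a positive eigenvector.
The third arises because the block row $[\,I\;\;0\,]$ does not contract if the
two halves carry equal weights. Neither difficulty occurs above, since $|s|$
may have zero entries and none of the vector inequalities has to be strict.

Two other derivations can be assembled from the literature. One quotes the
theorem that, for $B_0,B_1\ge0$, the matrix
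$\left[\begin{smallmatrix}B_0&B_1\\I&0\end{smallmatrix}\right]$ has spectral
radius less than one if and only if $B_0+B_1$ does \cite{Buslowicz}, which
leaves the main step to the citation. The other uses the quadratic equation
\cite[(15)]{CFS} linking the eigenvalues of $|T_{\alpha,\beta}|$ to those of
$|T_\alpha|$, and bounds its roots. Both then need the monotonicity of the
spectral radius on non-negative matrices to get from $|T_\alpha|$ to $T$. In
our proof, one chain of inequalities does the work of both stages.

We add two complements that come from the same argument. They are not needed
for Theorem~\ref{main:thm}. The first is obtained by keeping track of
$|\lambda|$; its equality case also follows from \cite[(15)]{CFS}.

\begin{theorem} \label{radius:thm}
Let $T$ satisfy \eqref{setting:eq}, let $\alpha>0$, $\beta\in\mathR$, and put
\[
m=|1+\beta|\,(|1-\alpha|+\alpha\rho), \qquad
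r=\tfrac12\Bigl(m+\sqrt{m^2+4|\beta|}\Bigr).
\]
Then $\rho(|T_{\alpha,\beta}|)\le r$. If $\alpha\le1$ or $T$ has zero
diagonal, then $\rho(|T_{\alpha,\beta}|)=r$, and in these cases
\eqref{condition:eq} is also necessary for $\rho(|T_{\alpha,\beta}|)<1$.
\end{theorem}
\begin{proof}
The roots of $x^2-mx-|\beta|$ are $r$ and a non-positive number. Hence, for
$x>0$,
\begin{equation} \label{root:eq}
x>r \quad\Longleftrightarrow\quad m/x+|\beta|/x^2<1 .
\end{equation}
Suppose that
$|T_{\alpha,\beta}|\left[\begin{smallmatrix}s\\t\end{smallmatrix}\right]
=\lambda\left[\begin{smallmatrix}s\\t\end{smallmatrix}\right]$
with $|\lambda|>r$. The two block rows give $|t|=|s|/|\lambda|$ and
$|s|\le S_\lambda|s|$, where
\[
S_\lambda=\frac{|1+\beta|}{|\lambda|}\,(|1-\alpha|I+\alpha T)
+\frac{|\beta|}{|\lambda|^2}\,I\ \ge\ 0 .
\]
By \eqref{root:eq}, $\rho(S_\lambda)<1$, so $s=t=0$ as before. This proves
the bound.

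If $\alpha\le1$ or $T$ has zero diagonal, then \eqref{first:eq} is an
equality. Here, and only here, we use that the spectral radius of a
non-negative matrix is one of its eigenvalues \cite[Theorem~8.3.1]{HJ}. If
$Ty=\rho y$ with $y\ne0$, then $r^2=mr+|\beta|$ shows that
$\left[\begin{smallmatrix}ry\\y\end{smallmatrix}\right]$ is an eigenvector of
$|T_{\alpha,\beta}|$ for the eigenvalue $r$. The last assertion is
\eqref{root:eq} with $x=1$.
\end{proof}

In \cite{CFS}, convergence of the asynchronous iterates is deduced from
Theorem~\ref{main:thm} by the result of Chazan and Miranker, whose usual proof
again uses a weighted maximum norm. The second complement shows that this can
be avoided too. It is a standard limit superior argument, in which the
limiting error takes over the role of $|s|$.

\begin{theorem} \label{iterates:thm}
Let \eqref{setting:eq} and \eqref{condition:eq} hold, and let $x^*=A^{-1}c$.
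Then every asynchronous iteration \eqref{model:eq} for the system
\eqref{doubled:eq} which satisfies \eqref{admissible:eq} converges to
$z^*=\left[\begin{smallmatrix}x^*\\x^*\end{smallmatrix}\right]$, for every
initial vector $z^0$.
\end{theorem}
\begin{proof}
Write $z^k-z^*=\left[\begin{smallmatrix}e^k\\f^k\end{smallmatrix}\right]$ and
$\tilde z^k-z^*=\left[\begin{smallmatrix}\tilde e^k\\ \tilde f^k\end{smallmatrix}\right]$.
Since $z^*$ solves \eqref{doubled:eq}, we have for $i=1,\ldots,n$
\begin{equation} \label{error:eq}
\begin{aligned}
|e_i^k|&\le\bigl(|1+\beta|\,|T_\alpha|\,|\tilde e^k|+|\beta|\,|\tilde f^k|\bigr)_i
&&\mbox{if } i\in J_k,\\
|f_i^k|&=|\tilde e_i^k| &&\mbox{if } n+i\in J_k .
\end{aligned}
\end{equation}
Let $S$ be given by \eqref{S:eq}. As $S\ge0$ and $\rho(S)<1$, the series
$w=\sum_{\ell\ge0}S^\ell(|e^0|+|f^0|)$ converges, and $|e^0|$, $|f^0|$ and
$Sw$ are all at most $w$. By \eqref{error:eq} and \eqref{first:eq}, an update
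computed from errors bounded by $w$ is again bounded by $w$. By induction,
$|e^k|\le w$ and $|f^k|\le w$ for all $k$.

The componentwise limits $u=\limsup|e^k|$ and $v=\limsup|f^k|$ are therefore
finite. Since $\tau_j(k)\to\infty$, we have $\limsup|\tilde e^k|\le u$ and
$\limsup|\tilde f^k|\le v$. Each component is updated infinitely often and is
constant between updates, so its limit superior may be taken along its update
steps. Now \eqref{error:eq} gives $v\le u$ and
\[
u\ \le\ |1+\beta|\,|T_\alpha|\,u+|\beta|\,v\ \le\ Su .
\]
Hence $0\le v\le u\le S^ku\to0$, that is, $u=v=0$.
\end{proof}

\section{Conclusion}

For $T\ge0$ with $\rho(T)<1$, the parameter condition of Chow, Frommer and
Szyld makes the powers of the non-negative matrix $S$ in \eqref{S:eq} tend to
zero, so that $0\le u\le Su$ is possible only for $u=0$. Applied to the
absolute value of half an eigenvector, this observation proves their theorem.
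Applied to the limit superior of the error, it proves that the asynchronous
iterates converge.

\end{document}
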